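\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{Stochastic Bounded Confidence Dynamics with One-Way Influence: Can Stability Be Decided?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic bounded confidence dynamics combine averaging on a social graph, opinion-dependent acceptance and noise. For two agents, the decay of the influence function determines stability outside a borderline case, and it also yields finite-time bounds on the opinion difference. A natural goal is an exact criterion, with accompanying bounds, for every social network. We show that this goal cannot be reached in the general model, where influence may be one-way and several pairs may meet simultaneously according to a given i.i.d.\ schedule. Stability is undecidable, even when every agent has standard Gaussian noise and all influence functions come from one fixed list of eight constants, thresholds and power laws. Neither the stable systems nor the unstable ones can be enumerated by an algorithm. Moreover, no computable function of the size of a stable system bounds how far apart its opinions typically drift.
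\end{abstract}

\section{Introduction}
People listen to their acquaintances, listen less when they disagree, and understand each other imperfectly. Linear dynamics \cite{DeGroot} model the first of these effects and bounded confidence dynamics \cite{Deffuant} the second. The stochastic bounded confidence (SBC) dynamics of Baccelli, Chatterjee and Vishwanath \cite{BCV} include all three. Since noise rules out consensus, two questions take its place. Is a given society stable, in the sense that its opinion differences reach a stationary distribution? If so, how far apart do the opinions drift?

Two agents who influence each other with probability of order $x^{-a}$ at distance $x$ are stable for $a<2$ and unstable for $a>2$ \cite{BCV}. The same work gives conditions for networks, with converses in several settings. Woo, Baccelli and Vishwanath \cite{WBV} computed a two-agent steady state in continuous time. Shree, Kishore, Chatterjee and Jagannathan \cite{SKCJ} obtained finite-time concentration for two agents under the condition that gives stability, and proposed general social graphs as the next step. Bounds for bistar graphs, where leaders influence followers in one direction only, followed in \cite{SCJ}.

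In this paper, we show that neither question has an algorithmic answer for general SBC dynamics, in which one-way influence and simultaneous meetings are allowed. No algorithm decides stability, and the spread of opinions in stable systems outgrows every computable bound.

The closest earlier results concern systems without noise. Chazelle \cite{Chazelle} showed that deterministic influence systems can simulate Turing machines, although they become asymptotically periodic after a suitable small perturbation. Gamarnik \cite{Gam} and Gamarnik and Katz \cite{GK} proved stability undecidable for constrained walks and queueing networks by simulating counter machines exactly. Such a simulation is not available here. Every opinion receives Gaussian noise at every step, meetings occur in random order, and the dynamics forgets its initial state. We instead encode an undecidable matrix problem in the atoms of a stationary distribution, and then build a small group of agents that detects an atom however small its mass. From earlier work we borrow the representation of signed numbers by mirrored agents \cite{Chazelle}, and the observation that an agent pulled by two stubborn agents writes out a random binary expansion \cite{ACFO}.

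Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:main} states the main result. Sec.~\ref{sec:outline} outlines the proof, first for linear dynamics and then for the full noisy system. Complete proofs are in the Appendix.

\section{Stochastic Bounded Confidence Opinion Dynamics}\label{sec:model}
We use the model of \cite{BCV} in the form given in \cite[Sec.~II]{SCJ}. Finitely many agents hold real opinions $X_u(t)$. Each edge $\{u,v\}$ of a social graph carries two non-increasing influence functions $G_{u,v},G_{v,u}:[0,\infty)\to[0,1]$. At each step, a matching of the graph is drawn from a fixed distribution, independently of the past. If it contains $\{u,v\}$, then $u$ influences $v$ with probability $G_{u,v}(|X_u(t)-X_v(t)|)$, in which case
\[
X_v(t+1)=\frac{X_u(t)+X_v(t)}{2}+n_v(t).
\]
An agent that is not influenced moves to $X_v(t)+n_v(t)$. We take the $n_v(t)$ to be independent standard Gaussians and the influence decisions to be conditionally independent.

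The opinion differences form a Markov chain, and the system is \emph{stable} if this chain has a stationary distribution. The chain has an everywhere positive transition density, so a stable system converges in total variation from every initial state \cite[Ch.~13]{MT}. The \emph{spread} is
\[
W(t)=\max_u X_u(t)-\min_u X_u(t),
\]
and $\PP_0$ denotes probability when all opinions start at $0$.

\section{Main Result and Discussion}\label{sec:main}
An arbitrary influence function could hide a computation in its own definition. To exclude this, we fix a short list. Let $g_a(x)=(1+x)^{-a}$, and let $D_1,D_2$ be positive integers.

\begin{definition}
An SBC system $\Sigma$ is \emph{elementary} if its matchings have rational probabilities and each influence function is one of
\begin{gather*}
0,\quad 1,\quad \mathbf 1\{x\le D_1\},\quad \mathbf 1\{x\le D_2\},\\
g_{0.01},\quad g_{0.01}/100,\quad g_{0.5},\quad g_{1.9}.
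\end{gather*}
We write $|\Sigma|$ for the length of its binary description.
\end{definition}

\begin{proposition}\label{prop:main}
There are absolute constants $D_1,D_2$ for which the following hold.
\begin{enumerate}[(i)]
\item Stability of elementary systems is undecidable. In fact, neither the stable nor the unstable elementary systems form a recursively enumerable set.
\item For every computable function $f$ on the positive integers, with positive integer values, there is a stable elementary system $\Sigma$ such that, for all large $t$,
\[
\PP_0\big(W(t)\le f(|\Sigma|)\big)<\frac1{f(|\Sigma|)}.
\]
\end{enumerate}
\end{proposition}

Part (i) limits sufficient conditions as well as exact criteria. Any sound class of stability certificates that an algorithm can check, such as a class of Lyapunov functions with verifiable drift, misses some stable system. The same is true for certificates of instability.

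Part (ii) concerns the question asked in \cite{SKCJ}. For two agents, the condition for stability also gives explicit concentration. For general networks, stability implies no computable bound that is uniform in time, even on the median of the spread.

Our systems use one-way links and matchings with many edges, and their number of agents is unbounded. The proposition makes no claim about networks in which all influence is mutual, or in which only one pair meets at a time.

\section{Proof Outline}\label{sec:outline}
Call a finite set $\M$ of $3\times3$ integer matrices \emph{solvable} if some product of its members has upper-left entry $0$. Solvability is undecidable \cite{HH,CHHN}, a result that builds on Paterson's work \cite{Paterson}. The solvable sets are recursively enumerable, so the unsolvable ones are not.

\subsection{Linear Dynamics: Hiding a Solution in an Atom}
We first remove the noise and hold two agents $A$ and $B$ at $-1$ and $1$.

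\begin{theorem}\label{thm:linear}
From $\M$ one can compute a network with influence functions $0$ and $1$, a rational distribution on its matchings, and an agent $Z$, with the following properties. Agents $A$ and $B$ are never influenced, and a chain of influence leads from one of them to every other agent. Let $\mu$ be the stationary law of the opinion of $Z$ without noise, let $m\ge1$ be an integer, and let $I$ be an interval of length at most $2^{-m}$.
\begin{enumerate}[(a)]
\item If $\M$ is unsolvable, then $\mu(I)\le2^{-m/7}$.
\item If $\M$ is solvable, then $\mu$ has an atom at $1-2^{-j}$ for every integer $j\ge0$, it has no atom at $1$, and $\mu(I\setminus2^{-m}\mathbb Z)\le2^{-m/7}$.
\end{enumerate}
\end{theorem}

An atom appears when some finite sequence of meetings cancels exactly the dependence of $Z$ on the past. A solution supplies such a sequence. The difficulty is that meetings also occur in every unintended order. We store complex numbers in groups of four agents, and arrange that any attempt to cancel the real part leaves an imaginary part behind unless it follows a solution.

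\subsection{Extending to Noisy Dynamics: Detecting the Atom}
Now restore the noise for all agents, including $A$ and $B$. Add a mediator $C$, a scout $S$ and an envoy $V$. Each step has one of the eight types in Table~\ref{tab}, chosen uniformly. This defines $\Sigma^+(\M)$. The system $\Sigma^-(\M)$ is the same, except that nobody meets in steps of types 5 and 6.

\begin{table}[h]
\caption{Step types. An arrow denotes one-way influence.}\label{tab}
\centering
\begin{tabular}{cll}
\hline
Type & Meeting & Influence function\\ \hline
1 & a matching from Theorem~\ref{thm:linear} & $0$ or $1$\\
2 & $S$ with $C$ & $G_{C,S}=1$,\\
  & & $G_{S,C}=\mathbf 1\{x\le D_1\}$\\
3 & $B\to S$ & $g_{0.01}/100$\\
4 & $Z\to S$ & $g_{0.5}$\\
5 & $A\to S$ & $g_{0.01}$\\
6 & $B\to C$ & $g_{1.9}$\\
7 & $C\to V$ w.p.\ $2/3$, else $A\to V$ & $1$\\
8 & $V\to B$ & $\mathbf 1\{x\le D_2\}$\\ \hline
\end{tabular}
\end{table}

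\begin{theorem}\label{thm:red}
There are $D_1,D_2$ such that, for every $\M$, the system $\Sigma^+(\M)$ is stable if and only if $\M$ is solvable, and $\Sigma^-(\M)$ is stable if and only if $\M$ is unsolvable.
\end{theorem}

Suppose that $A$ and $B$ are a large distance $L$ apart. The proof has three steps.

First, the scout converts rare influence into slow drift. It is occasionally pulled far away, and on its return it moves $C$ a bounded distance in that direction. The resulting drift towards $A$ or $B$ is of order $L^{-0.01}$. An atom of $\mu$ attracts a nearby mediator with a force that does not vanish as $L$ grows. It therefore acts as a trap for large $L$, whatever its mass.

Second, the position of the mediator decides stability. If $C$ stays near $B$, the envoy reaches $B$ at a rate of order $L^{-\kappa}$, where $\kappa=\log_2(3/2)<1$. It arrives from the side of $A$, and its pull beats the noise. If $C$ stays well on the $A$ side of $B$, the envoy never arrives. Then $B-A$ is a random walk, whose mean return time is infinite.

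Third, the traps decide where the mediator goes. In $\Sigma^-$ it drifts to $B$ unless it is trapped. In $\Sigma^+$ it drifts to $A$, but occasionally leaps halfway to $B$. Without traps it slides back after each leap. With traps it keeps each gain and eventually reaches $B$.

\section{Concluding Remarks}
For SBC dynamics with one-way influence and simultaneous meetings, we showed that stability is undecidable and that stable systems obey no computable bound on their spread. Exact criteria and explicit bounds must therefore rely on further structure. It remains open whether stability is decidable when only one pair meets at each step.

\appendix
\subsection{Proof of Theorem~\ref{thm:linear}}
\emph{Registers.} A register with value $x\in\mathbb C$ consists of four agents with opinions $\mathrm{Re}(i^kx)$, $k\in\mathbb Z/4$. Each of the following operations is a matching.
\begin{itemize}
\item The \emph{pull} $x\Leftarrow i^jy$ replaces $x$ by $(x+i^jy)/2$. Agent $k+j$ of $y$ influences agent $k$ of $x$, one way.
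\item The \emph{mix} $x\leftrightarrow\pm y$ replaces $(x,y)$ by $(x\pm y,\,y\pm x)/2$. It uses the same pairing with mutual influence.
\item \emph{Clearing} replaces $x$ by $0$. Agents $k$ and $k+2$ influence each other.
\end{itemize}
Mixing and clearing are idempotent. Operations on disjoint registers can share a matching. With two more agents $A'$ at $-1$ and $B'$ at $1$, the group $(B,A,A',B')$ is a register of value $1+i$.

Take enough \emph{data} registers $x=(x_1,x_2,\dots)$. For each $M\in\M$ there is a sequence $Q_1,\dots,Q_l$ of mixes and clears that maps $(v,0)$ to $(2^{-j}Mv,0)$ for all $v\in\mathbb C^3$ and some $j$. Indeed, mixing with empty registers produces any number of signed copies of each coordinate, all at one scale. Each row of $M$ is then summed along a complete binary tree of mixes, padded with empty registers to a common depth. Finally, clear $x_1,x_2,x_3$, mix the results into them, and clear the rest.

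Form a directed graph with a hub $o$ and, for each $M$, a separate cycle through $o$ with vertices $0=o,1,\dots,3l=o$. The arc from $3k-2$ to $3k-1$ \emph{carries} $Q_k$. Give each vertex $v$ a \emph{token} register $q_v$, and add registers $y_1,y_2,y_3,z$. Agent $Z$ is agent $0$ of $z$. The data, token and $y$ registers are the \emph{work} registers.

The matchings, which we call letters, are as follows. Each one also clears every work register that it does not mention.
\begin{itemize}
\item $\mathsf R_\epsilon$: $z\Leftarrow\epsilon$, for $\epsilon\in\{\pm1\pm i\}$.
\item $\mathsf L_k$: $x_k\Leftarrow z$, for each $k$.
\item $\mathsf T$: $q_o\Leftarrow x_1$.
\item $\mathsf E_{vv'}$, for each arc: $q_{v'}\Leftarrow q_v$. All data registers are kept, and the operation carried by the arc, if any, is applied to them.
\item $\mathsf O$: $y_1\Leftarrow x_1$ and $y_2\Leftarrow q_o$.
\item $\mathsf F_1$: $z\Leftarrow iy_1$ and $y_2\leftrightarrow y_3$.
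\item $\mathsf F_2$: $z\Leftarrow-y_3$.
\end{itemize}
One further letter lets $A$ influence $A'$ and $B$ influence $B'$, and clears nothing. It changes no register, so we ignore it in Claim~\ref{cl:word}. Each $\mathsf R_\epsilon$ has probability $1/8$, and the other letters share the remaining $1/2$ equally.

Every pair of agents is always used with the same direction or directions of influence, so the influence functions are well defined. Chains of influence reach all agents from $\{A,B\}$, and an agent always keeps at least half of its own opinion. Hence some fixed word gives every agent positive weight on $\{A,B\}$. Each occurrence of this word contracts the sup-distance between two copies of the network by a fixed factor, and no letter expands it. Thus the network forgets its initial state exponentially fast. It has a unique stationary law, under which the opinions have the register form above and lie in $[-1,1]$.

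After an $\mathsf R$ letter the work registers are empty. A subsequent word without $\mathsf R$ letters therefore multiplies $z$ by a number $\lambda$ that depends only on the word, and $|\lambda|\le1$.

\begin{claim}\label{cl:word}
Some such word has $\lambda=0$ if and only if $\M$ is solvable.
\end{claim}
\begin{proof}
Start with $z=1$. If $\M$ is solvable, apply $\mathsf L_1$ and $\mathsf T$, and traverse the cycles of a solution. Now $x_1=0$ and $q_o=2^{-j}$ for some $j$. After $\mathsf O$ and $j+2$ copies of $\mathsf F_1$ we have $z=y_3=2^{-j-2}$. Then $\mathsf F_2$ gives $z=0$.

Now let $\M$ be unsolvable, and cut a word into pieces just before each $\mathsf L$ letter. Before the first cut, $z$ can only be halved. Only $\mathsf F$ letters change $z$, and they empty the data and tokens until the next cut. So after the initial $\mathsf L$ of a piece, all work registers are real multiples of $z$. It suffices to show that a piece starting with $z=1$ ends with $z\ne0$.

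Let $U_o$ consist of the vectors $\gamma(Pe_1,0)$, where $\gamma\neq0$ is real and $P$ is a possibly empty product from $\M$. All of them have $x_1\ne0$. Along each cycle put
\[
U_{3k-1}=U_{3k}=Q_kU_{3k-3},\quad U_{3k-2}=U_{3k-3}\cup U_{3k-1},
\]
except that the last vertex keeps the set $U_o\supseteq U_{3l-1}$. Until the first $\mathsf F$ of the piece,
\begin{equation}\label{eq:inv}
q_v\ne0\quad\Longrightarrow\quad x\in U_v.
\end{equation}
This holds after $\mathsf L$, which clears all tokens. An arc without an operation preserves it because $U_v\subseteq U_{v'}$. An arc carrying $Q_k$ preserves it because $Q_k(U_v\cup U_{v'})\subseteq U_v\cap U_{v'}$ by idempotence. After $\mathsf T$ or $\mathsf O$, we can have $q_o\ne0$ only if $x_1\ne0$, and then $x=x_1(e_1,0)\in U_o$.

Just before the first $\mathsf F$ we have $y_3=0$ and $(y_1,y_2)=(1-2^{-j})(x_1,q_o)$, where $j\ge0$ counts the immediately preceding $\mathsf O$ letters. By \eqref{eq:inv}, $y_1=0$ implies $y_2=0$. If $y_1=0$, or if this first letter is $\mathsf F_2$, then all work registers become empty and $z$ is only halved. Otherwise $\mathrm{Im}\,z$ takes the strict sign of $y_1$. For the rest of the piece, $y_1$ never takes the opposite sign and $y_3$ is real. Hence $\mathrm{Im}\,z$ stays nonzero.
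\end{proof}

Looking back over successive $\mathsf R$ letters, the stationary value is
\[
z=\sum_{k\ge1}\Pi_k\epsilon_k,\qquad \Pi_k=\prod_{j\le k}\frac{\lambda_j}2 .
\]
The real and imaginary parts of the $\epsilon_k$ are independent fair signs, independent of the $\lambda_j$ and of the positions of the $\mathsf R$ letters. Let $\nu$ count the $\mathsf R$ letters among the last $m$ letters. Then $2^m\Pi_k\in\mathbb Z[i]$ for $k\le\nu$. If $\Pi_\nu=0$, which requires $\M$ to be solvable, then $\mathrm{Re}\,z\in2^{-m}\mathbb Z$.

Otherwise $|\Pi_\nu|\ge2^{-m}$. For each positive $k$ among $\nu,\nu-3,\dots$, select a sign in $\epsilon_k$ whose coefficient in $\mathrm{Re}\,z$ has modulus at least $|\Pi_k|/\sqrt2$. Condition on everything else. Since $|\Pi_{k+3}|\le|\Pi_k|/8$, two choices of the selected signs that first differ at $k$ give values at distance at least
\[
2\big(1/\sqrt2-1/7\big)|\Pi_k|>2^{-m}.
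\]
At most one choice lands in $I$. The interval bounds follow from
\[
\E\,2^{-\nu/3}=\big((1+2^{-1/3})/2\big)^m\le2^{-m/7}.
\]

If $\M$ is solvable, an $\mathsf R$ letter, a word with $\lambda=0$ and $j$ copies of $\mathsf R_{1+i}$ put $Z$ at $1-2^{-j}$. Finally, $Z\le0$ after $\mathsf R_{-1-i}$, and $Z<1$ ever after, so $\mu(\{1\})=0$. \qed

\subsection{Proof of Theorem~\ref{thm:red}}
\emph{Conventions.} An agent's name also denotes its opinion. Put
\[
\ell=B-A,\qquad r=C-B,\qquad u=S-C.
\]
A \emph{reunion} is a step of type 2 with $|u|\le D_1$. A successful influence is a \emph{throw} in types 3--5, a \emph{leap} in type 6, a \emph{pull} in type 7, and a \emph{hit} in type 8. Step $t$ leads from time $t$ to time $t+1$, and $\F_t$ is the history before it.

For a large parameter $L$, let
\[
h=\lceil\log^3L\rceil,\qquad d=h^{300},\qquad w=L^{0.015}.
\]
Throughout, initial spreads are $O(L^4)$ and times are $O(L^3)$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(L^{-j})$ for every $j$, uniformly in the initial state. Such failures do not affect any expectation below. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $\M,D_1,D_2$. A state is \emph{wide} if $\{A,B,C\}$ has diameter at least $L/10$. For $\theta\in\mathbb R$, write $P(\theta)=(A+B+\theta\ell)/2$.

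\begin{claim}\label{cl:basic}
The following hold w.o.p.
\begin{enumerate}[(a)]
\item All noise variables have modulus at most $\log L$. Hence the spread stays $O(L^4)$, and apart from leaps, $A,B,C$ move by $O(\log L)$ per step.
\item Any $h/4$ consecutive steps include a reunion and a pull by $A$.
\item From time $h/2$ on, $V$ is within $h^2$ of the convex hull of the positions of $A$ and $C$ over the last $h/2$ steps. The same holds for the linear network, with $A$ and $B$.
\item Given $t_0$, run a noiseless copy of the linear network from an independent stationary state at time $t_0$, using the same letters. Let $\theta_s$ be the opinion of its agent $Z$, and let $\hat Z_s=P(\theta_s)$, with $A,B$ taken at time $t_0$. Then $|Z_s-\hat Z_s|\le h^2$ for $t_0+h/2\le s\le t_0+2h$.
\end{enumerate}
Moreover, each $\theta_s$ has law $\mu$ and is independent of $\F_{t_0}$, the step types and the noise.
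\end{claim}
\begin{proof}
Part (a) is the Gaussian tail bound. For (c) and (d), exponential forgetting reduces the initial discrepancy by a factor $e^{-\Omega(h)}$ w.o.p. By linearity, the noise and the motion of $A,B$ add $O(h\log L)$. Given the types, the stationary copy has made a fixed number of steps, which proves the last sentence.

In (b), only reunions need an argument. A throw or leap from distance $\delta$ has probability at most $g_{0.01}(\delta)$, and
\[
\sup_{\delta\ge0}\,g_{0.01}(\delta)\log\Big(1+\frac{\delta}{1+|u|}\Big)\to0\quad\text{as }|u|\to\infty.
\]
A step of type 2 at least halves $|u|$. So $\log(1+|u|)$ has drift at most $-1/20$ when $|u|$ exceeds an absolute constant. Take $D_1$ above this constant. By Markov's inequality, a reunion occurs within $O(\log L)$ steps with probability at least $1/16$. There are $\Omega(\log^2L)$ successive attempts.
\end{proof}

\begin{claim}\label{cl:lag}
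Let $N\ge h$ be an integer, and let $\Delta_t$ be $\F_{t+N}$-measurable with $|\Delta_t|\le N$. W.o.p., for all $s\ge N$ and all $\tau$,
\[
\Big|\sum_{s\le t<s+\tau}\big(\Delta_t-\E[\Delta_t|\F_{t-N}]\big)\Big|\le N^3\sqrt\tau.
\]
\end{claim}
\begin{proof}
Each residue class modulo $2N$ is a martingale difference sequence. By Azuma's inequality, its sum has modulus at most $2N\sqrt\tau\log L$ w.o.p.
\end{proof}

\begin{claim}\label{cl:hits}
W.o.p., any $\tau$ consecutive steps from wide states contain at most $L^{-0.4}\tau+2h^3\sqrt\tau$ hits.
\end{claim}
\begin{proof}
Condition on a wide state at time $t-h$. A leap from distance above $L^{0.3}$ occurs before $t$ with probability $O(hL^{-0.57})$. Otherwise, w.o.p., $A,B,C$ move by $O(L^{0.3})$, and
\[
V_t=A+(C-A)\sum_{j\ge1}2^{-j}b_j+O(L^{0.3}).
\]
Here $b_j$ indicates that the $j$th most recent pull was by $C$, and we extend the sequence independently beyond the window. If $|C-A|\le L/40$, then $V_t$ is far from $B$. If not, a hit confines the sum to an interval of length $O(L^{-0.7})$. Any string of $j$ digits has probability at most $2^{-\kappa j}$, and $0.7\kappa>0.409$. So a hit at step $t$ has conditional probability at most $L^{-0.4}$. Apply Claim~\ref{cl:lag}.
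\end{proof}

For a given state, let $\hat Z=P(\theta)$ with $\theta\sim\mu$, and define
\begin{align*}
p_\pm&=\sum_{T\in\{A,B,\hat Z\}}\E\big[G_{T,S}(|T-C|);\ \pm(T-C)\ge d\big],\\
p_0&=\PP(|\hat Z-C|<d).
\end{align*}
Here $G_{\hat Z,S}=g_{0.5}$, and $A$ is omitted in $\Sigma^-$. We say that $C$ is \emph{driven to the right with strength $p$} if $|C-B|\ge d$, if also $|C-A|\ge d$ in $\Sigma^+$, and if
\[
p_+\ge p,\qquad p_+\ge24p_-+h^2p_0.
\]
Driving to the left is defined symmetrically. Because of the term $T=B$, a driven mediator always has strength at least $L^{-0.1}$.

The next two lemmas are proved in Appendices~\ref{app:drive} and~\ref{app:drag}.

\begin{lemma}\label{lem:drive}
Let $D_1$ be a large absolute constant. W.o.p., the following holds for all $\rho\in[0,1]$ and $p\in[L^{-0.1},1]$. Over any $\tau$ consecutive steps in which the state is wide and $C$ is driven in a fixed direction with strength $p$, the quantity $C-\rho A-(1-\rho)B$ advances in that direction by at least
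\[
p\tau/4-h^7/p,
\]
not counting leaps.
\end{lemma}

In particular, suppose that $C$ is driven with strength $p$ throughout a strip of values of this quantity, of width at least $h^8/p$. Then $C$ cannot cross the strip against the drive without a leap against the drive. We call such a strip a \emph{barrier}.

\begin{lemma}\label{lem:drag}
Let $D_2$ be large in terms of $D_1$ only. W.o.p., over any $\tau$ consecutive steps with $\ell\in[L/10,2L]$ and $|r|\le2d$, the change in $\ell$ is at most $-\tau L^{-\kappa}/2+o(L)$.
\end{lemma}

\emph{Where the mediator is driven.} Call $\theta$ \emph{light} if $\mu([\theta-\varepsilon,\theta+\varepsilon])\le2\varepsilon^{1/7}$ for all $\varepsilon>0$. Apply Theorem~\ref{thm:linear} with $2^{-m-3}<\varepsilon\le2^{-m-2}$. If $\M$ is unsolvable, every $\theta$ is light. If $\M$ is solvable, then $1$ and all $1-2^{-j}/3$, $j\ge0$, are light, because they are at distance at least $2^{-m}/3$ from every point of $2^{-m}\mathbb Z$ below $1$. Around a fixed atom $1-2^{-j}$, the same bound holds for small $\varepsilon$ once the atom is removed.

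Suppose that $\ell\ge L/10$ and that $|C-P(\theta)|\le\sqrt L$ for a light $\theta$. Splitting at $|\hat Z-C|=\sqrt L$ shows that $\hat Z$ contributes $O(L^{-1/14})$ to each of $p_+,p_-,p_0$. Near a fixed atom, this holds for the rest of $\mu$. Comparing the remaining terms gives the following list. All items but the first assume $\ell\in[L/10,2L]$.
\begin{enumerate}[label=(P\arabic*)]
\item At distance at least $d$ from the segment between $A$ and $B$, the mediator is driven towards the segment.
\item If $d\le|r|\le\sqrt L$, it is driven towards $B$ with strength $g_{0.01}(|r|)/100$.
\item Let $\M$ be solvable and $j$ fixed. At distance between $w/2$ and $2w$ from $P(1-2^{-j})$, it is driven towards this point with strength $\Omega(L^{-0.0075})$. Indeed, $A$ and $B$ contribute only $O(L^{-0.01})$.
\item There is a constant $J\ge3$ with the following property. If $d\le B-C\le2^{1-J}\ell$ and $|C-P(\theta)|\le\sqrt L$ for a light $\theta$, it is driven towards $B$ with strength $\Omega(L^{-0.01})$. Indeed, for large $J$ the term from $B$ is at least $25$ times that from $A$.
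\item In $\Sigma^-$ with $\M$ unsolvable, it is driven towards $B$ whenever $|r|\ge d$.
\item In $\Sigma^+$ with $\M$ unsolvable, it is driven towards $A$ whenever $A+d\le C\le A+0.7\ell$.
\end{enumerate}

\emph{The stable cases.} Consider $\Sigma^+$ with $\M$ solvable, or $\Sigma^-$ with $\M$ unsolvable. Start from any state of spread $L$. We show that w.o.p.\ the diameter of $\{A,B,C\}$ falls to $L/4$ within $L^{1.95}$ steps. Until it does, the state is wide.

By (P1) and Lemma~\ref{lem:drive}, $C$ comes within $d$ of the segment between $A$ and $B$ in $O(L^{1.1})$ steps, since leaps only help. By Claim~\ref{cl:hits}, $\ell$ changes by $o(L)$ in any such number of steps. Unless we are done, we may now assume by reflection that $\ell\in[L/5,1.1L]$.

Next we bring $C$ within $d$ of $B$. In $\Sigma^-$ this takes $O(L^{1.1})$ steps, by (P5). In $\Sigma^+$, as long as $B-C>d$, Claim~\ref{cl:basic}(c) excludes hits after the first $h$ steps. So $\ell$ changes by $o(L)$ over $L^{1.95}$ steps. Put $\rho_j=2^{-j}$ for $0\le j\le J$ and $\rho_j=\frac43\,2^{-j}$ for $j>J$. Each strip
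\[
0.6w\le B-C-\rho_j\ell\le w
\]
is a barrier with drive towards $B$. This follows from (P1) for $j=0$, from (P3) for $1\le j\le J$, and from (P4) for $j>J$. In each case the strength is $\Omega(L^{-0.01})$.

Initially $B-C-\rho_0\ell\le d$. Since $\rho_{j+1}\ge\rho_j/2$, a leap from $B-C-\rho_j\ell\le w$ lands at $B-C-\rho_{j+1}\ell\le0.6w$. By induction, $B-C\le\rho_j\ell+w$ between the $j$th leap and the next. Leaps have probability $\Omega(L^{-1.9})$ per step, so w.o.p.\ $2\log_2L$ of them occur within $hL^{1.9}$ steps. Then $B-C\le2w$, and (P2) gives $|r|\le d$ within $L$ more steps.

From then on, the barriers $d\le\pm r\le2d$ given by (P2) keep $|r|\le2d$. By Lemma~\ref{lem:drag}, $\ell$ falls to $L/5$ within $O(L^{1+\kappa})$ steps without exceeding $2L$. This proves the assertion about the diameter.

Wait another $h$ steps and then for a reunion. By Claim~\ref{cl:basic}, the whole spread is now at most $L/2$. Let $T$ be the first time that $W\le L/2$, capped at $\lceil L^{1.96}\rceil$. Only noise can increase the spread, so the Cauchy--Schwarz inequality controls the exceptional event. For all $L$ above some $L_0$,
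\[
\E\,W(T)^2\le L^2/4+1\le L^2-\E\,T.
\]
Iterating at successive stopping times shows that $\K=\{W\le L_0\}$ is reached in mean time at most $W(0)^2$. Hence the mean return time to $\K$ is bounded on $\K$. The transition density is bounded below on $\K\times\K$, so $\K$ is a small set. An irreducible chain with such a small set has a stationary distribution \cite[Ch.~10]{MT}.

\emph{The unstable cases.} Consider $\Sigma^+$ with $\M$ unsolvable, or $\Sigma^-$ with $\M$ solvable. Call a state \emph{$L$-good} if
\[
W\le L^4,\quad \ell\in[L,1.01L],\quad \max(C,V)\le A+0.6\ell,
\]
and, in $\Sigma^-$, also $|C-P(0)|\le w$. Start from such a state. Let $\sigma$ be the exit time from $(L/2,2L)$ of the random walk $\ell_0+\sum_{s<t}(n_B(s)-n_A(s))$. With probability at least $1/3-o(1)$, it exits at the top and $L^{1.9}\le\sigma\le L^{2.1}$. Stop at $\sigma$, or earlier if $\max(C,V)>A+0.7\ell$. Until then there are no hits, so $\ell$ equals this walk.

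In $\Sigma^-$, the barriers $w\le\pm(C-P(0))\le1.01w$ given by (P3) keep $|C-P(0)|\le1.01w<(2L)^{0.015}$.

In $\Sigma^+$, leaps have probability $O(L^{-1.9})$ per step. With probability $1-O(L^{-1/2})$, none occurs in the first $L^{1.2}$ steps, and no two before time $L^{2.1}$ are within $L^{1.2}$ steps of each other. By (P6), between leaps $(C-A)^+$ grows by at most $o(L)$, and it is $o(L)$ once $L^{1.2}$ steps have passed. During those steps $\ell$ changes by $o(L)$. So $C\le A+0.61\ell$ throughout, and $C\le A+0.51\ell$ after time $L^{1.2}$.

In both systems, Claim~\ref{cl:basic}(a),(c) gives the same upper bounds for $V$, up to $o(L)$. Thus we do not stop early. With probability at least $0.3$, we reach a $2L$-good state after at least $L^{1.9}$ steps, with $W\ge L/2$ on the way.

Fix a large $L$ and iterate. From an $L$-good state, the time to reach $\K=\{W\le1\}$ is at least $(2^jL)^{1.9}$ with probability at least $0.3^{j+1}$. Its mean is infinite, because $0.3\cdot2^{1.9}>1$. The $L$-good states contain an open set, so the mean return time $\E_x\tau_\K$ is infinite for every $x\in\K$. A stationary distribution $\pi$ would have $\pi(\K)>0$, and this contradicts Kac's inequality $\int_\K\E_x\tau_\K\,\pi(dx)\le1$. \qed

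\subsection{Proof of Lemma~\ref{lem:drive}}\label{app:drive}
Here $K$ denotes absolute constants. Let $H(u)$ be the mean move of $C$ at the first reunion, starting from $S-C=u$, when throws and leaps are suppressed. This function is odd, and $|H|\le D_1/2$.

\begin{claim}\label{cl:H}
We have $|H(u)|\le|u|+K$. If $D_1$ is large, then $H(u)\ge D_1/17$ for all $u\ge D_1$.
\end{claim}
\begin{proof}
Up to the reunion, the values of $S-C$ at successive steps of type 2 are $u_j=2^{-j}u+N_j$, $j\ge0$, where $\E N_j^2\le K$. The move has modulus at most $|u_0|/2$, whether or not $|u_0|\le D_1$. This gives the first bound.

Let $j^*$ be the least $j$ with $2^{-j}u\le D_1/2$. By Chebyshev's inequality, $|N_j|\le2^{-j}u/2$ for all $j\le j^*$, except with probability $K/D_1^2$. On this event the reunion occurs at some $j\le j^*$ with $u_j\ge D_1/8$, and $C$ moves by at least $D_1/16$.
\end{proof}

Call a time \emph{calm} if there has been a reunion, and no throw or leap since the last one. For calm $t$, let $t^+$ be the next calm time, and let $m_t$ be the reunion move of $C$ in $[t,t^+)$, or $0$ if there is none. Put
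\[
\Delta_t=m_t+H(u_{t^+})-H(u_t).
\]
Set $\Delta_t=0$ if $t$ is not calm or $t^+>t+h$. W.o.p., the sum of $\Delta_t$ over any interval equals the sum of the reunion moves in it, up to $O(1)$.

\begin{claim}\label{cl:drift}
If $C$ is driven to the right at time $t-h$, then $\E[\Delta_t|\F_{t-h}]\ge p_+$.
\end{claim}
\begin{proof}
Condition on $\F_{t-h}$ and use Claim~\ref{cl:basic}(d) with $t_0=t-h$. Quantities without a time index refer to that time. Without throws and leaps, $\Delta_t$ would have conditional mean zero, by the definition and oddness of $H$. Hence, at a calm time $t$,
\begin{equation}\label{eq:comp}
\E[\Delta_t|\F_t]=\frac18\sum_{T}G_{T,S}(|T_t-S_t|)\big(\bar m_T-\bar H(u_t)\big),
\end{equation}
up to the effect of a leap. Here $T$ ranges over the throwers, $\bar m_T$ is the mean of the next reunion move given a throw by $T$, and $\bar H(u)=\E H(u+n_S-n_C)$.

We first discard some events. Since $g_{1.9}(|r|)=O(p_+/d)$, a leap in $[t-h,t+h]$ has probability $o(p_+)$. Since $p_0\le p_+/h^2$, so does the event that $|\hat Z_s-C|<d$ for some $s$ in this window. As $\Delta_t$ is bounded, both cost $o(p_+)$.

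Outside these events, consider a calm time $s\ge t-h/2$. By Claim~\ref{cl:basic}, $|u_s|\le h^2$. So each throw has probability $(1+o(1))G_{T,S}(|T-C|)/8$, with $\hat Z_s$ in place of $Z$. This is at most $O(d^{-0.01})=O(h^{-3})$, and its mean is $O(p_+)$. Let $\mathcal E$ be the event that there is no throw between the first reunion after $t-h/2$ and time $t$. Then $\PP(\mathcal E^c)=O(hp_+)$, so $\mathcal E^c$ contributes $O(h^{-2}p_+)$ to the mean of \eqref{eq:comp}. Similarly, the probability of $\mathcal E$ together with a throw at step $t$ from the right or from the left is $p_\pm/8+o(p_+)$, respectively.

On $\mathcal E$,
\[
|u_t|\le\sum_{s=t-h}^{t-1}2^{-j(s)}|n_S(s)-n_C(s)|,
\]
where $j(s)$ counts the steps of type 2 strictly between $s$ and $t$. This sum has mean at most $K$ and is independent of $\theta_t$. By Claim~\ref{cl:H}, the terms $\bar H(u_t)$ cost at most $K(p_++p_-)$.

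After a throw from the right, $u\ge d/3$. A further throw from distance at least $d/h^2$ within $h$ steps has conditional probability $O(h^{-1.98})$, so we may discard it too. Shorter throws need $S$ to be near a thrower, and so occur only while $|u|\ge d/2$. Thus $u$ decreases only by halving or by $o(d)$ at a time. It therefore enters $[d/10,d/4]$ before the next reunion, and no throw occurs from then until that reunion. Apply Claim~\ref{cl:H} at this entrance time, and use the bound $-D_1/2$ for throws from the left. We obtain
\[
\E[\Delta_t|\F_{t-h}]\ge\frac{D_1}8\Big(\frac{p_+}{17}-\frac{p_-}2\Big)-Kp_+-o(p_+).
\]
Since $p_-\le p_+/24$, this is at least $p_+$ for large $D_1$.
\end{proof}

By Claims~\ref{cl:lag} and~\ref{cl:drift}, reunions advance $C$ by at least $p\tau-O(h^3\sqrt\tau)$. Noise and hits cost $O(L^{-0.4}\tau+h^3\sqrt\tau)$, by Claim~\ref{cl:hits}. The lemma follows, since $O(h^3\sqrt\tau)\le p\tau/2+h^7/p$. \qed

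\subsection{Proof of Lemma~\ref{lem:drag}}\label{app:drag}
Here $K$ and $c$ denote positive constants depending only on $D_1$. The \emph{bare} system consists of $B,C,S$ alone, with only the meetings of types 2, 3 and, in $\Sigma^+$, 6. It involves neither $\M$ nor $D_2$.

\begin{claim}\label{cl:bare}
If the bare system starts with spread at most $x$ and $2x^2\le t\le x^3$, then $\E r_t^4\le K$.
\end{claim}
\begin{proof}
The proof of Lemma~\ref{lem:drive} applies to the bare system with $L=x$. Wideness is not needed, as there are no hits. The mediator is driven towards $B$ whenever $|r|\ge d$. So w.o.p.\ it gets within $d$ in $O(x^{1.1})$ steps and stays within $2d$. By Claim~\ref{cl:basic}(b), the spread is then at most $\sqrt x$ throughout $[x^2,x^3]$.

Let $\phi(x)$ be the supremum of the moments in the claim. The Markov property at time $t-\lceil2x\rceil$, with Cauchy--Schwarz on the exceptional event, gives $\phi(x)\le\phi(\sqrt x)+1/x$ for large $x$. Since $\phi$ is locally bounded, it is bounded.
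\end{proof}

Pulls by $A$ divide time into \emph{runs}. Let $k_t$ count the pulls by $C$ so far in the current run, and choose $k^*$ with
\[
100D_2\le2^{-k^*}L<200D_2.
\]
A \emph{visit} starts at the first time in a run at which $k_t\ge k^*$ or $|V_t-B_t|\le D_2$. It lasts until the run ends. Every hit belongs to a visit. Let $\Gamma_t$ be the total displacement of $B$ by hits in the visit starting at $t$. Set $\Gamma_t=0$ if no visit starts at $t$, or if it lasts more than $h$ steps.

Put $N=40d^2$. We show that if $\ell\in[L/10,2L]$ and $|r|\le2d$ at time $t-N$, then
\begin{equation}\label{eq:drag}
\E[\Gamma_t|\F_{t-N}]\le-L^{-\kappa}.
\end{equation}
By Claim~\ref{cl:lag}, the change in $\ell$ is then at most $-\tau L^{-\kappa}+O(N^3\sqrt\tau)\le-\tau L^{-\kappa}/2+O(N^6L^\kappa)$, as required.

\emph{Removing earlier visits.} Let $t_0=t-N+h$. W.o.p., $A,B,C$ move by at most $N^2$ during $[t-N,t]$. By Claim~\ref{cl:basic}, every run meeting $[t_0,t]$ starts with $C-V\in[L/25,3L]$. A visit in such a run needs $\log_2L-O(\log N)$ consecutive pulls by $C$. Two runs this long occur with probability $N^{O(1)}L^{-2\kappa}$, which is negligible in \eqref{eq:drag}.

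Couple the system with a copy in which hits are suppressed during $[t_0,t)$. Outside this negligible event, a visit starts at $t$ in one exactly when it does in the other, and then the states agree. We work with the copy. In it, $A,B,C,S$ do not depend on who performs the pulls in $[t_0,t)$.

Just after the first reunion following $t_0$, the agents $B,C,S$ have spread at most $3d$. They then follow the bare system until a throw by $A$ or $Z$. Since $1$ is light, such a throw occurs before $t$ with probability $O(NL^{-0.01})$, and in any case $|r|=O(N^2)$ w.o.p. So Claim~\ref{cl:bare}, with $x=3d$, gives $\E r_s^4\le K$ for $t-h\le s\le t$.

\emph{Locating the envoy.} Let $j(s)$ count the steps of type 7 strictly between $s$ and $t$, and put
\[
\xi=|r_t|+\sum_{s=t-h}^{t-1}2^{-j(s)}\big(D_1+|r_s|+|n_C(s)|+|n_V(s)|\big).
\]
The Minkowski and Cauchy--Schwarz inequalities give $\E\xi^2\le K$. Up to a negligible error, $k_t$ is independent of $\xi$ and the types, with $\PP(k_t\ge j)=2^{-\kappa j}$.

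For $s\le t$ in the current run, let $a_s$ be $2^{-k_s}$ times the value of $C-V$ at the start of the run. Unrolling the recursion for $V-C$ gives
\begin{equation}\label{eq:env}
|V_s-B_s+a_s|\le\xi\,a_s/a_t.
\end{equation}

\emph{The loss from a visit.} During a visit, $\max(B,C,V)$ grows by at most $D_1$ plus noise per step. The visit lasts a geometric time of mean $24$. So if a visit starts at $t$, then by \eqref{eq:env},
\[
\E[\Gamma_t^+|\F_t]\le|r_t|+(V_t-B_t)^++K\le2\xi+K.
\]
Again by \eqref{eq:env}, a start at $t$ requires $2^{-k_t}L\le200(D_2+\xi)$. Therefore
\[
\E\Gamma_t^+\le\E\Big[\Big(\frac{200(D_2+\xi)}L\Big)^{\kappa}(2\xi+K)\Big]\le K\Big(\frac{D_2}L\Big)^\kappa.
\]

\emph{The gain from a visit.} For large $D_2$, with probability at least $c(D_2/L)^\kappa$, step $t-1$ has type 7, $k_t=k^*$ and $\xi\le D_2/100$. Then $a_t\in[4D_2,600D_2]$, and \eqref{eq:env} shows that a visit starts exactly at $t$.

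With a further probability of at least $c$, the next steps are as follows. At most eleven pulls by $C$ bring $a$ into $(D_2/4,D_2/2]$, a step of type 8 follows, and a pull by $A$ ends the run. Meanwhile the noise variables of $B,C,V$ have modulus at most $1$. The step of type 8 is then a hit, and $\Gamma_t\le-D_2/10$.

Altogether, $\E[\Gamma_t|\F_{t-N}]\le(K-cD_2)(D_2/L)^\kappa+o(L^{-\kappa})$. This proves \eqref{eq:drag} for large $D_2$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}
The systems $\Sigma^\pm(\M)$ are elementary and computable from $\M$. By Theorem~\ref{thm:red}, an enumeration of either the stable or the unstable systems would enumerate the unsolvable sets $\M$. This proves (i).

Suppose that (ii) fails for some $f$. Given $\Sigma$, put $k=f(|\Sigma|)$ and $\K=\{W\le k\}$. By convergence, every stable $\Sigma$ has a stationary distribution with $\pi(\K)\ge1/k$. From the Gaussian density we can compute $\delta>0$ such that every transition law from $\K$ dominates $\delta\nu$, where $\nu$ is uniform on $\K$.

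Let $U_T(x)=\sum_{t<T}\PP_x(W(t)\le k)$ and $U^*=\sup_xU_T(x)$. By stopping at the first entrance to $\K$, the supremum may be taken over $\K$. Conditioning on the first step gives
\[
U^*\le1+\delta\nu(U_T)+(1-\delta)U^*,\qquad \delta\nu(U_T)\le U_T(0).
\]
So $\delta U^*\le1+U_T(0)$. A stable system has $T\pi(\K)\le U^*$, and therefore
\begin{equation}\label{eq:cert}
\frac{1+U_T(0)}{\delta T}\ge\frac1k\qquad\text{for all }T.
\end{equation}

For an unstable system, $U_T(0)/T\to0$. To see this, take any vague limit of the time-averaged laws. It is absolutely continuous, because the transition densities are uniformly bounded. The kernel is continuous off finitely many hyperplanes, so the limit is a finite subinvariant measure. Such a measure is invariant, and hence it must be zero.

Thus $\Sigma$ is unstable exactly when \eqref{eq:cert} fails for some $T$. The number $U_T(0)$ is a finite sum of Gaussian integrals of explicit bounded Lipschitz functions over rational polyhedra, so it can be computed to any accuracy. A search over $T$ would therefore enumerate the unstable systems, contradicting (i). \qed

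\end{document}
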